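# SHARP SUBPOLYNOMIAL RATES FOR LEARNING LYAPUNOV CERTIFICATES FROM NOISY DERIVATIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With exact derivative records, $N$ expert episodes yield a Lyapunov certificate and a feedback whose deployment risk is $O(1/N)$. The drift need not be identified, because only model error that increases the certificate matters. We ask whether such directional accuracy is still enough when the derivatives carry Gaussian noise. It is enough for consistency, but for no polynomial rate. For a class of $2^d$ candidates and fixed coverage, the dimension-free minimax risk at every positive noise level is

$$(N/d)^{-(\Lambda+o(1))/\log\log(N/d)},\qquad \Lambda=\operatorname{arcosh}(1+2a/w).$$

Here $a$ is the warning threshold, and $w$ bounds how far a correct candidate exceeds its required margins. The lower bound allows arbitrary certificates and feedbacks as outputs. A nonasymptotic version covers all noise levels and exhibits an intermediate rate $\exp(-\Theta(\log^{3/4}N))$. The optimal learner returns a sound risk report from its training batch. We also give a convex learner, and show that a predictor accurate in every direction restores the rate $1/N$.

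## 1 INTRODUCTION

Koochakzadeh & Makin (2026) learn a certificate $V$ and a drift predictor $F$ from one batch of demonstrations, and derive feedback from a quadratic program. Their analysis rests on a scalar *warning*. It is positive only where the expert misses its decrease margin or the predictor underestimates the drift along $\nabla V$. Errors of the opposite sign, and errors tangent to the level sets of $V$, cost nothing. Under a coverage condition, a candidate with few logged warnings has few violations in deployment.

An exact derivative reveals the warning at a logged state. A noisy derivative does not, and averaging over states is no remedy: a small surplus at most states cancels a deficit at a few. Regression would remove the noise if the class contained an accurate model of the drift, which is the premise that the warning was designed to avoid. What, then, can directional learning achieve from noisy records?

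The learner has to infer the frequency of warnings from the shape of a noisy score distribution. A rare warning can be hidden from the first $k$ moments of that distribution, and $N$ episodes resolve only about $\log N/\log\log N$ moments. A Chebyshev polynomial determines exactly how much warning mass can be hidden in this way. We show that this mass determines the minimax risk.

## 2 RELATED WORK

**Certificates from data.** Boffi et al. (2021) prove fast rates for certificates learned from exactly differentiated trajectories, and Zhang et al. (2022) allow perturbed dynamics. Koochakzadeh & Makin (2026), abbreviated KM below, transfer such bounds to a replacement controller. Their minimax theorem concerns exact records and a prescribed synthesis rule. They also extend their source-loss bound to bounded and sign-symmetric derivative errors (Propositions 15 and 19). Gaussian errors are sign-symmetric, and our lower bound applies to every learner. Giesl et al. (2020) handle noise by first approximating the whole vector field from densely placed samples.

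**Inference about noisy means.** Unbiased polynomial estimation and moment-matching lower bounds were developed by Lepski et al. (1999), Cai & Low (2011), and Wu & Yang (2019; 2020). Closely related problems include testing positivity (Juditsky & Nemirovski, 2002), estimation under one-sided contamination (Carpentier et al., 2021), and tolerant testing (Kania et al., 2025). Brennan et al. (2020) bound from below the fraction of means above a threshold, with explicit rates for two-point mixtures. A risk report needs an upper bound on that fraction, and the bound must be small whenever all means lie in a given interval. We use the polynomial methods of this literature to find the best such bound.

**Misspecified regression.** Amortila et al. (2024) compare predictors only where they disagree substantially. Proposition 2 adapts their idea.

**Contributions.** We obtain (i) a sound, dimension-free report from noisy derivatives that tends to zero without drift identification (Theorem 1); (ii) a convex alternative for affine predictors (Proposition 1); (iii) the minimax risk, with its exact leading exponent at fixed noise and its order at every noise level (Theorem 2); and (iv) a separation between directional and full-vector accuracy that is absent with exact records (Proposition 2).

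## 3 LEARNING FRAMEWORK

**Plant and risk.** The plant is $\dot x=f_\star(x)+g(x)u$ in $\mathbb R^n$, with $g$ known. An expert $u_E$ produces the field $F_E=f_\star+gu_E$. Its $N$ independent episodes start from a law $D$. Fix $\lambda,m,\rho,T>0$ and positive caps $U_j,C_j$. A pair $h=(V,F)$ from a class $\mathcal H$ defines the feedback $\pi_h(x)$ that minimizes

$$\frac{\|u\|^2}{\|x\|^2}+\rho\left[\frac{\nabla V^\top(F+gu)+\lambda V}{\|x\|^2}+m\right]_+^2
\quad\text{over } |u_j|\le\min\{U_j,C_j\|x\|\}.$$

For any certificate $V$ and feedback $\pi$, the deployment risk is

$$\mathrm{err}(V,\pi)=\mathbb P_{x(0)\sim D}\{\dot V+\lambda V>0\text{ at some time in }[0,T]\}, \tag{1}$$

where the state follows the true plant under $\pi$. Write $\mathrm{err}(h)=\mathrm{err}(V,\pi_h)$.

**Scores and warnings.** At $x\ne0$, a pair has three *scores*,

$$z^1=\frac{\nabla V^\top F_E+\lambda V}{\|x\|^2}+m,\qquad
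z^2=\frac{\nabla V^\top(f_\star-F)}{\|x\|^2},\qquad z^3=z^1+z^2 .$$

Its warning is $s_h=[z^1]_++[z^2]_+=\max\{0,z^1,z^2,z^3\}$.

Let $\theta=m-\sum_jC_j^2/(4\rho m)$ and fix $0<a<b<\theta$. Let $\psi_{\rm lo}(s)$ and $\psi_{\rm hi}(s)$ be the squares of $(s-a)/(b-a)$ and $(s-b)/(\theta-b)$, each first clipped to $[0,1]$. The loss $L_h$ is the expected maximum of $\psi_{\rm lo}(s_h)$ over the records of an episode, with value zero for an empty episode. The variable $S_h$ is the supremum of $\psi_{\rm hi}(s_h)$ along a deployed trajectory on $[0,T]$.

**Assumption 1 (Regularity and coverage).** Assumptions 1–4 of KM hold on a ball $\Omega$:

- $f_\star$ and $F_E$ are Lipschitz and vanish at zero, $g$ is bounded and Lipschitz, and the expert respects the caps.
- Uniformly over $\mathcal H$, each $V$ lies between two positive multiples of $\|x\|^2$ and has a Lipschitz Hessian. Each $F$ vanishes at zero and has a bounded Lipschitz derivative.
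- $\sum_jC_j^2<\rho m^2$, and expert and deployed trajectories stay in $\Omega$ up to time $T$.
- For a known $\nu\in(0,1]$, every $h\in\mathcal H$ satisfies *encounter coverage*: $\mathbb E S_h\le L_h/\nu$.

Let $P_h$ be the probability that an episode contains a record with $s_h>a$. Theorem 1 of KM states that $\mathrm{err}(h)\le L_h/\nu$ under Assumption 1. Since $L_h\le P_h$,

$$\mathrm{err}(h)\le P_h/\nu . \tag{2}$$

This is the only result of KM that we use.

**Assumption 2 (Noisy records).** An episode has at most $J$ records, all at nonzero states. States and actions are exact. Given the clean episode, each derivative has an additive centered Gaussian error of known covariance. Errors within an episode may be dependent. The noisy episodes are independent and identically distributed. A score computed from a noisy derivative therefore has law $\tilde z\sim\mathcal N(z,\varsigma^2)$ with known $\varsigma$, and we require $\varsigma\le\sigma$ for a given $\sigma>0$.

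**Assumption 3 (Witness of width $w$).** For some $h_\star\in\mathcal H$, every true score at every record lies in $I=[-w,0]$ almost surely.

Assumption 3 says that one pair has no logged warnings. Regularity then supplies a finite $w$. We take $w>0$ to be known, and put

$$G_w(r)=\operatorname{arcosh}(1+2r/w)=2\operatorname{arsinh}\sqrt{r/w},\qquad G=G_w,\qquad \Lambda=G(a).$$

Concavity of $\operatorname{arsinh}$ gives

$$G_w(tr)\le\sqrt t\,G_w(r)\qquad(t\ge1). \tag{3}$$

## 4 GENERALIZATION GUARANTEES

The scenario program of KM constrains the largest logged warning. Under nondegenerate Gaussian noise that maximum diverges, so the unmodified report tends to one. We instead estimate the mean of a polynomial that dominates the indicator of a warning.

**A polynomial report.** Suppose $|\mathcal H|\le2^d$ and $\delta\in(0,1)$. Form $M=\lceil128\log(2^{d+1}/\delta)\rceil$ disjoint groups of $B=\lfloor N/M\rfloor\ge2$ episodes. Set

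$$R=\sigma\sqrt{2\log(96JB)},\qquad k=2\left\lfloor\frac{\log B}{4G(2R)}\right\rfloor,\qquad q=e^{-k\Lambda}.$$

With $\mathsf T_k$ the Chebyshev polynomial, define

$$\varphi(z)=\frac{1+\mathsf T_k(1+2z/w)}{1+\cosh(k\Lambda)},\qquad
\widehat\varphi(\tilde z)=\mathbb E_{Y\sim\mathcal N(0,1)}\,\varphi(\tilde z+\mathrm i\varsigma Y).$$

The function $\widehat\varphi$ is an explicit real polynomial.

**Algorithm 1** Selection and reporting from noisy derivatives

1. **Average.** For each pair and group, let $A$ be $1/B$ times the sum of $\widehat\varphi(\tilde z)$ over all observed scores in the group.
2. **Guard.** Replace $A$ by $+\infty$ if one of those scores is farther than $R$ from $I$.
3. **Bound.** Let $\bar A_h$ be the $\lceil M/8\rceil$-th largest group value, and set $U_h=\bar A_h+30Jq+1/B$.
4. **Report.** Return a minimizer $\widehat h$ of $U_h$, its feedback, and $Q_N=\min\{1,U_{\widehat h}/\nu\}$.

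**Theorem 1 (Noisy deployment guarantee).** *Under Assumptions 1 and 2, there is an event of probability at least $1-\delta$ on which $P_h\le U_h$ for all $h\in\mathcal H$, and hence $\mathrm{err}(\widehat h)\le Q_N$. If Assumption 3 also holds, the event can be chosen so that*

$$Q_N\le\frac1\nu\left(132\,J\,e^{2\Lambda}B^{-\Lambda/(2G(2R))}+\frac1B\right). \tag{4}$$

Neither the state dimension nor a bound on the scores of incorrect pairs enters (4). If $w\ge a$ and $R\le a/11$, the exponent of $B$ is at most $-1$. The exact-record rate $O(J(d+\log(1/\delta))/(\nu N))$ thus survives noise of order $a/\sqrt{\log(JN)}$.

A Lipschitz-parametric class can be replaced by a finite net that approximates all scores within $\eta<a$. Subtracting $\eta$ from the scores then gives Theorem 1 with $(w,a)$ replaced by $(w+2\eta,a-\eta)$. Appendix A proves the theorem.

**A convex learner.** Consider $K$ certificates and predictors $F_W$ affine in $W\in\mathbb R^p$, with $\|W\|\le R_F$. Suppose the scores are $L$-Lipschitz in $W$. For $N\ge2$, let $t>0$ solve $ta+t^2\sigma^2=\log N$, and set

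$$\mathcal E_h=\frac1N\sum_{\text{all observed scores}}e^{t\tilde z-t^2\varsigma^2/2},\qquad
\mathcal C=\log(K/\delta)+p\log(1+2R_FLt).$$

For each certificate, $\mathcal E_h$ is convex in $W$.

**Proposition 1 (Convex learning).** *Under Assumptions 1 and 2, with probability at least $1-\delta$, all pairs satisfy $P_h\le U'_h:=e^{-ta}(15\mathcal E_h+8\mathcal C)$. If some pair has no logged warnings almost surely, then*

$$\mathbb E\min_hU_h'\le(45J+8\mathcal C)\exp\left(\frac{a^2}{2\sigma^2}-\frac a\sigma\sqrt{\log N}\right).$$

This learner does not need to know $w$, but its bound decays more slowly than (4). Appendix B contains the proof.

**The minimax risk.** Fix $J$ and the design constants. Let $\mathfrak R$ be the infimum over randomized learners of the worst expected risk (1). The worst case ranges over all problems, in every dimension, that satisfy Assumptions 1–3 with $|\mathcal H|\le2^d$, where $d\ge1$ is an integer. The learner may return any positive definite $C^1$ certificate and any admissible feedback with a well-defined flow. Write $\ell=\log(N/d)$.

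**Theorem 2 (Minimax rate).**

*(a) Fix any $\sigma,w>0$. As $\ell\to\infty$, uniformly in $d$ and $\nu$,*

$$\frac1{16}\min\left\{1,\frac{e^{-(\Lambda+o(1))\ell/\log\ell}}{\nu}\right\}
\le\mathfrak R\le
\min\left\{1,\frac{e^{-(\Lambda-o(1))\ell/\log\ell}}{\nu}\right\}.$$

*(b) Let $b=2a$, the default in KM. For all $\sigma>0$, $w\ge a$ and $\ell\ge\ell_0(J)$,*

$$c\min\left\{1,\frac{e^{-C\beta\ell}}\nu\right\}\le\mathfrak R\le\frac{CJe^{-c\beta\ell}}{\nu},
\qquad\beta=\min\left\{1,\frac{G(a)}{2G(\sigma\sqrt\ell)}\right\},$$

*where $c,C>0$ are universal.*

*(c) Fix $\sigma,w>0$ and let $\gamma_0=6\lambda+4m$. Restrict to problems in which $\nu=1$, every reset state is recorded, and the expert and deployed flows coincide. The minimax risk is still at least $e^{-(G(\gamma_0)+o(1))\ell/\log\ell}$.*

*Algorithm 1 attains the upper bounds. The lower bounds use quadratic certificates, one linear predictor, isotropic noise, and dimension $O(d\log N)$. The drifts have Lipschitz constant $O(\lambda+m+w)$, and the witness has zero warning at every state.*

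By part (a), the number of episodes necessary and sufficient for expected risk $\epsilon<1/16$ is

$$N=d\left(\frac1{\nu\epsilon}\right)^{(1/\Lambda+o(1))\log\log(1/(\nu\epsilon))}\qquad(\nu\epsilon\to0).$$

Poor coverage, which costs a factor $1/\nu$ with exact records, now has a superpolynomial cost. The leading exponent does not depend on $\sigma$. It worsens as $w$ grows, so favorable model error and surplus expert decrease make learning harder. The rate is subpolynomial for every $w>0$, although the witness in the hard family has directional error at most $w/2$ in absolute value at every record.

Part (b) describes the transition from exact records:

| Noise level | Order of $\beta\ell$ |
|---|---|
| $\sigma\sqrt\ell\le a$ | $\ell$ |
| $a\le\sigma\sqrt\ell\le w$ | $\sqrt{a/\sigma}\;\ell^{3/4}$ |
| $w\le\sigma\sqrt\ell$ | $\sqrt{a/w}\;\ell/\log(e\sigma\sqrt\ell/w)$ |

Taking $r$ independent readings at each recorded state is equivalent to dividing $\sigma$ by $\sqrt r$. For fixed $\sigma$ and $w\ge a$, order $\log(N/d)$ readings per state are therefore necessary and sufficient for a polynomial rate. Appendix C proves Theorem 2.

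**What identification buys.** The slow rate disappears when the class can approximate the whole drift vector.

**Proposition 2 (Full-vector accuracy).** *Let Assumptions 1–3 hold with $J=1$ and $\mathcal H$ finite. Suppose $\|\nabla V\|\le L_V\|x\|$ for every certificate, and the noise covariance is at most $\sigma_0^2\|x\|^2$ times the identity, with $\sigma_0>0$. Put $\kappa=a/(20L_V)$. If some predictor $F_\circ$ in the class satisfies $\|f_\star-F_\circ\|\le\kappa\|x\|$ at every record almost surely, then a learner achieves, with probability at least $1-\delta$,*

$$\mathrm{err}(\widehat h)\le\frac{8(1+\sigma_0^2/\kappa^2)\log(2|\mathcal H|/\delta)}{\nu N}.$$

For $w=a$, the hard family has $L_V=4$ and vector error below $a\|x\|$ at every record. Relaxing the tolerated vector error from $a/80$ to $a$ thus changes the rate from $1/N$ to a subpolynomial one. With exact records, vector error does not enter the bound at all. Appendix D contains the proof.

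## 5 DISCUSSION

Directional accuracy supports fast learning when derivatives are nearly exact. At a fixed Gaussian noise level it supports only the rate of Theorem 2. Polynomial rates return with logarithmically many readings per state, or with a model that is accurate in every direction.

The lower bound is a statement about dimension-free guarantees: its dimension grows logarithmically with $N$, and it does not exclude faster local smoothing in fixed dimension. Its plants have no actuator, so the obstruction lies in finding the certificate and also applies to autonomous systems. The exponent in part (b) is determined only up to universal factors. Algorithm 1 enumerates the class, and we do not know whether a convex learner attains its rate. We report no experiments.

## A PROOF OF THEOREM 1

**Lemma 1 (Bias and variance).** *On the real line, $\varphi\ge\mathbf 1_{[a,\infty)}$, and $\varphi\le4q$ on $I$. If $\tilde z\sim\mathcal N(z,\varsigma^2)$ with $\varsigma\le\sigma$, then $\mathbb E\widehat\varphi(\tilde z)=\varphi(z)$. If also $\operatorname{dist}(z,I)\le R$, then $\mathbb E\widehat\varphi(\tilde z)^2\le25q^2B$.*

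*Proof.* Since $k$ is even, $\mathsf T_k\ge-1$ on $\mathbb R$. It is nondecreasing on $[1,\infty)$, and $\mathsf T_k(1+2a/w)=\cosh(k\Lambda)$. This proves the first claim.

For complex $z$, write $u=1+2z/w=\cosh(s+\mathrm is')$ with $s\ge0$. Then $|\mathsf T_k(u)|\le e^{ks}$, and

$$2\cosh s=|u-1|+|u+1|\le2+4\operatorname{dist}(z,I)/w .$$

Consequently

$$|\varphi(z)|\le4q\,e^{kG(\operatorname{dist}(z,I))}, \tag{5}$$

which includes the bound on $I$.

Write $\tilde z=z+\varsigma X$ with $X$ standard normal. The Hermite polynomials satisfy $\mathrm{He}_j(X)=\mathbb E_Y(X+\mathrm iY)^j$, so Taylor's formula gives

$$\widehat\varphi(\tilde z)=\sum_j\varphi^{(j)}(z)\,\varsigma^j\,\mathrm{He}_j(X)/j! .$$

Their orthogonality gives the mean $\varphi(z)$ and

$$\mathbb E\widehat\varphi(\tilde z)^2\le\sum_j\frac{\varphi^{(j)}(z)^2\sigma^{2j}}{j!}=\mathbb E|\varphi(z+\sigma Z)|^2 .$$

Here $Z$ is standard complex Gaussian, so $\mathbb EZ^j\bar Z^l=j!\,\mathbf 1\{j=l\}$ and $|Z|^2$ is exponential with mean one. This computation is the isometry of Bargmann (1961).

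Put $v=\sigma^2|Z|^2/R^2$. If $\operatorname{dist}(z,I)\le R$, then $z+\sigma Z$ is within $2R\max\{1,\sqrt v\}$ of $I$. By (3) and $2kG(2R)\le\log B$,

$$2kG(\operatorname{dist}(z+\sigma Z,I))\le\max\{1,v^{1/4}\}\log B\le(1+v/4)\log B\le\log B+|Z|^2/8 .$$

Since $\mathbb Ee^{|Z|^2/8}=8/7$, (5) bounds the second moment by $16q^2B\cdot8/7\le25q^2B$. ∎

**Soundness.** Fix a pair and a group, and condition on the group's clean episodes. Let $\widehat P$ be the fraction of them with a warning above $a$.

If some true score is farther than $R$ from $I$, symmetry of its error gives $A=+\infty$ with probability at least $1/2$.

Otherwise Lemma 1 applies to all scores. Each episode contributes at most $3J$ terms, whose sum has standard deviation at most $15Jq\sqrt B$. Episodes are independent, so the unguarded average has standard deviation at most $15Jq$. Its mean is at least $\widehat P$, and the guard can only increase it. Chebyshev's inequality gives $A\ge\widehat P-30Jq$ with probability at least $3/4$.

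In both cases, $A\ge\widehat P-30Jq$ with conditional probability at least $1/2$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas & Buhrman, 1980). Therefore

$$\mathbb P\{A+30Jq+1/B\ge P_h\}\ge1/4 .$$

If $U_h<P_h$, fewer than $M/8$ groups have this property. Hoeffding's inequality bounds that probability by $e^{-M/32}$. The union over $\mathcal H$ has probability at most $\delta/2$, and (2) gives soundness.

**Size of the report.** For $h_\star$, the guard acts on a given group with probability at most $3JBe^{-R^2/(2\sigma^2)}=1/32$. The unguarded average has conditional mean at most $12Jq$ and conditional standard deviation at most $15Jq$. Hence

$$\mathbb P\{A>102Jq\}\le1/32+1/36<1/16 .$$

By Hoeffding's inequality, $\bar A_{h_\star}\le102Jq$ except with probability $e^{-M/128}\le\delta/2$. Then $U_{\widehat h}\le132Jq+1/B$. The inequality $k\ge\log B/(2G(2R))-2$ gives (4). ∎

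## B PROOF OF PROPOSITION 1

Cover the coefficient ball by at most $(1+2R_FLt)^p$ of its points at resolution $1/(Lt)$. Moving a pair $h$ to its net point $h'$ changes every true and observed score by at most $1/t$, and leaves $\varsigma$ unchanged. Thus $\mathcal E_{h'}\le e\,\mathcal E_h$. Also $P_h\le P'$, where $P'$ is the probability that an episode has a true $h'$-score above $a-1/t$.

Fix $h'$. In episode $i$, evaluate $Y_i=e^{t(\tilde z-z)-t^2\varsigma^2/2}$ at the first such score, and set $Y_i=0$ if there is none. Then

$$\mathbb EY_i=P',\qquad\mathbb EY_i^2\le e^{t^2\sigma^2}P',\qquad\bar Y\le e^{1-ta}\mathcal E_{h'} .$$

Independent, identically distributed nonnegative variables satisfy $\mathbb P\{\bar Y\le\mathbb EY_1-x\}\le e^{-Nx^2/(2\mathbb EY_1^2)}$ (Maurer, 2003). Apply this with $x=P'/2$ to every net pair for which $P'>8e^{t^2\sigma^2}\mathcal C/N$. With probability at least $1-\delta$, all net pairs then satisfy

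$$P'\le2\bar Y+8e^{t^2\sigma^2}\mathcal C/N .$$

The first claim follows from $2e^2<15$ and $e^{t^2\sigma^2}/N=e^{-ta}$.

A pair without logged warnings has nonpositive true scores, so $\mathbb E\mathcal E_h\le3J$. Solving the quadratic gives $t\ge\sqrt{\log N}/\sigma-a/(2\sigma^2)$, which proves the second claim. ∎

## C PROOF OF THEOREM 2

### C.1 Upper bounds

Apply Theorem 1 with $\delta=e^{-\ell}$. The expected risk is at most the right side of (4) plus $e^{-\ell}$. Uniformly in $d$, we have $\log B=\ell-O(\log\ell)$ and $R=(1+o(1))\sigma\sqrt{2\ell}$.

For fixed $\sigma$ and $w$, $2G(2R)=\log\ell+O(1)$, which proves the upper bound in (a).

For (b), take $\ell_0(J)$ large enough that $\log B\ge\ell/2$ and $2R\le4\sigma\sqrt\ell$. By (3), $G(2R)\le2G(\sigma\sqrt\ell)$. Also $\Lambda<2$, because $w\ge a$. The expected risk is therefore $O(Je^{-\beta\ell/4}/\nu)$.

### C.2 Hiding a rare warning

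Write $\mathsf h^2(p_0,p_1)=\int(\sqrt{p_0}-\sqrt{p_1})^2$. This quantity is subadditive over products and satisfies $\mathrm{TV}^2\le\mathsf h^2\le\min\{2\,\mathrm{TV},\chi^2\}$.

Put $\tau=\sigma/3$. For $\gamma,\epsilon>0$, call two laws $\mu_0,\mu_1$ a *$(\gamma,\epsilon)$-hidden pair* if:

- $\mu_0$ is supported in $I$, with $\mu_0\{0\}\ge1/2$;
- $\mu_1$ is supported in $I\cup\{\gamma\}$, with $\mu_1\{\gamma\}=\epsilon$;
- their convolutions with $\mathcal N(0,\tau^2)$ satisfy $\mathsf h^2\le d/(8N)$.

**Lemma 2 (Moment matching).** *Let $0<w'\le w$ and $\Gamma=(w'+\gamma)^2/\tau^2$. If $\ell\ge0$ and a positive integer $k$ satisfies $k\log(k/(5\Gamma))\ge\ell+\log32$, there is a $(\gamma,\epsilon)$-hidden pair with $\epsilon\ge\frac12e^{-kG_{w'}(\gamma)}$.*

*Proof.* Take the nodes $t_j=\frac{w'}2(\cos(j\pi/k)-1)$ for $j=0,\dots,k$. They decrease with $j$ and lie to the left of $\gamma$. Lagrange interpolation therefore gives weights $\alpha_j>0$ such that

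$$P(\gamma)=\sum_j(-1)^j\alpha_jP(t_j) \tag{6}$$

for every polynomial $P$ of degree at most $k$. The choice $P=1$ gives $\sum_j(-1)^j\alpha_j=1$. The choice $P(z)=\mathsf T_k(1+2z/w')$ gives $\sum_j\alpha_j=\cosh(kG_{w'}(\gamma))$. Set $\epsilon=1/(1+\cosh(kG_{w'}(\gamma)))$ and

$$\mu_0=\tfrac12\delta_0+\epsilon\sum_{j\text{ even}}\alpha_j\delta_{t_j},\qquad
\mu_1=\tfrac12\delta_0+\epsilon\,\delta_\gamma+\epsilon\sum_{j\text{ odd}}\alpha_j\delta_{t_j}.$$

Both are probability laws, and their first $k$ moments agree by (6).

We bound their distance as in Wu & Yang (2020). Subtract the common mean and divide by $\tau$, so that both laws are supported in $[-\sqrt\Gamma,\sqrt\Gamma]$. Let $p_0,p_1$ be their convolutions with the standard normal density $\phi$. Jensen's inequality gives $p_0\ge e^{-\Gamma/2}\phi$. The coefficient of $\mathrm{He}_j/j!$ in $p_i/\phi$ is the $j$-th moment of the corresponding law. The hypothesis implies $k>5\Gamma$, so

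$$\int\frac{(p_1-p_0)^2}{p_0}\le4e^{\Gamma/2}\sum_{j>k}\frac{\Gamma^j}{j!}
\le4e^{k/2}\left(\frac{e\Gamma}k\right)^k\le4\left(\frac{5\Gamma}k\right)^k\le\frac{d}{8N}.\qquad∎$$

### C.3 From hidden pairs to plants

**Lemma 3 (Realization).** *Suppose a $(\gamma,\epsilon)$-hidden pair exists.*

*(i) If $a<\gamma\le b$, then $\mathfrak R\ge\frac1{16}\min\{1,\psi_{\rm lo}(\gamma)\epsilon/(2\nu)\}$.*

*(ii) If $\gamma=\gamma_0$, the minimax risk over the problems of Theorem 2(c) is at least $\epsilon/16$.*

*Proof.* **One block.** Let $n_c=\lceil64(N^2+d/\epsilon)\rceil$. Choose unit vectors $e_0,\dots,e_{n_c}\in\mathbb R^{n_0}$ at mutual distance at least $1/2$. A sphere packing allows $n_0=O(\log n_c)$. For $x=(y,y')\in\mathbb R^{n_0}\times\mathbb R$, put $\vartheta=\|y\|^2/\|x\|^2$ and

$$V_1=\|y\|^2+2y'^2,\qquad X_1=\tfrac23\big(-(1-\vartheta)y,\ 2\vartheta y'\big),$$

$$V_2=2\|y\|^2+y'^2,\qquad X_2=\tfrac23\big(2(1-\vartheta)y,\ -\vartheta y'\big).$$

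Direct calculation gives

$$\nabla V_k^\top X_l=4\vartheta(1-\vartheta)\|x\|^2\,\mathbf 1\{k=l\}. \tag{7}$$

Each *cell* $j$ will carry a label $\zeta^{j}\in[-w,\gamma_0]^2$. Extend the labels to the sphere by $\zeta(e)=\sum_j\zeta^j[1-4\|e-e_j\|]_+$, where at most one term is nonzero. Define

$$f(x)=-\left(\frac\lambda2+\frac{m\|x\|^2}{2\min\{V_1,V_2\}}\right)x+\frac12\sum_{k=1}^2\zeta_k\!\left(\frac y{\|y\|}\right)X_k(x),
\qquad F(x)=-\left(\frac\lambda2+\frac m3\right)x .$$

The sum is taken to be zero when $y=0$, and $f(0)=0$.

The first term of $f$ is $O(\lambda+m)$-Lipschitz. The fields $X_k$ have absolute Lipschitz constants and satisfy $\|X_k\|\le2\|y\|$. The map $y\mapsto\zeta(y/\|y\|)$ has local Lipschitz constant $O((w+\gamma_0)/\|y\|)$. Hence $f$ is $O(\lambda+m+w)$-Lipschitz. Its $y$-component is a bounded scalar multiple of $y$, so the flow preserves $y/\|y\|$.

We have $\nabla V_k^\top x=2V_k$ and $\min\{V_1,V_2\}\le\frac32\|x\|^2$. With $F_E=f$, (7) then shows that the scores of $(V_k,F)$ satisfy

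$$z^1,\ z^2\ \le\ 2\vartheta(1-\vartheta)\,\zeta_k(y/\|y\|), \tag{8}$$

with equality when $\vartheta=1/2$. Let $\xi_j=(e_j,1)/\sqrt2$. At $\xi_j$ the three scores are $\zeta_k^j/2$, $\zeta_k^j/2$ and $\zeta_k^j$. The warning there is $[\zeta_k^j]_+$, and it never exceeds that value along the trajectory from $\xi_j$.

At $\xi_j$ we also have

$$f=F+\tfrac12(\zeta_1^jX_1+\zeta_2^jX_2),\qquad X_1+X_2=\xi_j/3 .$$

Since $\gamma_0=6\lambda+4m$, the two *extreme labels* $(0,\gamma_0)$ and $(\gamma_0,0)$ give opposite velocities at $\xi_j$.

**The family.** Take $d$ uncoupled blocks with $g=0$ and $u_E=0$. The class consists of the $2^d$ pairs $(V_{\omega'},F)$, where $V_{\omega'}(x)=\sum_iV_{\omega'_i}(x^{(i)})$ and $\omega'\in\{1,2\}^d$.

Draw $\omega$ uniformly from $\{1,2\}^d$. In block $i$, give cell $0$ the extreme label whose coordinate $\omega_i$ is zero. In every other cell, draw coordinate $\omega_i$ from $\mu_0$ and the other coordinate from $\mu_1$, all independently.

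Summing the numerators in (8) over blocks shows that $(V_\omega,F)$ has zero warning everywhere. In particular, trajectories from unit vectors stay in the ball of radius $2$, which we take as $\Omega$.

Let $\xi_{ij}$ equal $\xi_j$ in block $i$ and zero elsewhere. The reset law chooses $i$ uniformly. It chooses $j=0$ with probability $\eta$, and otherwise chooses $j$ uniformly from $\{1,\dots,n_c\}$. Take

$$\eta=\tfrac12\min\{1,\psi_{\rm lo}(\gamma)\epsilon/(2\nu)\}\ \text{ in (i)},\qquad\eta=0\ \text{ in (ii)}.$$

An episode records its initial state if $j\ge1$ and is empty otherwise. Assumption 3 holds for $(V_\omega,F)$. Add isotropic noise of standard deviation $\sigma/7$ to the derivative. Every certificate has gradient norm $\sqrt{10}$ at $\xi_{ij}$, so $\varsigma\le2\sqrt{10}\,\sigma/7<\sigma$. Thus Assumption 2 holds.

**Coverage.** In (ii), the largest warning along a trajectory equals its recorded warning, which is either $0$ or $\gamma_0>\theta$. Hence $\mathbb ES_h=L_h$.

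In (i), call a plant *valid* if, in every block, at least a fraction $\epsilon/2$ of the cells $j\ge1$ have a label coordinate equal to $\gamma$. By Chebyshev's inequality, validity fails with probability at most $4d/(n_c\epsilon)\le1/16$. Suppose the plant is valid and $\omega'$ differs from $\omega$ on a fraction $\Delta$ of the blocks. Since $\psi_{\rm hi}(\gamma)=0$, the pair $h=(V_{\omega'},F)$ satisfies

$$\mathbb ES_h=\Delta\eta,\qquad L_h\ge\Delta\,\psi_{\rm lo}(\gamma)\epsilon/4\ge\nu\Delta\eta .$$

So every valid plant satisfies Assumption 1.

**The batch does not reveal the bits.** First consider the experiment in which the label is redrawn at each visit to a cell. The observed derivative at $\xi_{ij}$ is $F(\xi_{ij})+\mathsf X\zeta$ plus the isotropic noise, where $\mathsf X=\frac12[X_1\ X_2]$ has operator norm $1/\sqrt8$. Because $\tau/\sqrt8\le\sigma/7$, this observation can be generated from $\zeta+\mathcal N(0,\tau^2\mathrm{Id}_2)$ by applying $\mathsf X$ and adding $F(\xi_{ij})$ and independent Gaussian noise.

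Flipping $\omega_i$ exchanges $\mu_0\otimes\mu_1$ and $\mu_1\otimes\mu_0$ in block $i$, which an episode records with probability at most $1/d$. The two batch laws therefore satisfy

$$\mathsf h^2\le N\cdot\frac1d\cdot2\cdot\frac d{8N}=\frac14 .$$

Their total variation distance is at most $1/2$, so every estimate of $\omega_i$ errs with probability at least $1/4$.

The actual experiment can be coupled to agree with this one unless a recorded cell is drawn twice. That event has probability at most $N^2/(2n_c)\le1/128$. In the actual experiment, every estimate of $\omega_i$ thus errs with probability at least $1/4-1/128$.

**A wrong bit causes a violation.** Let $V$ be the learner's certificate. Let $v_{ij}$ be the velocity that the label $(0,\gamma_0)$ would give at $\xi_{ij}$. Define $\widehat\omega_{ij}=1$ if $\nabla V(\xi_{ij})^\top v_{ij}<0$, and $\widehat\omega_{ij}=2$ otherwise. This is an estimate of $\omega_i$.

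If the cell has an extreme label, its velocity is $v_{ij}$ when $\omega_i=1$ and $-v_{ij}$ when $\omega_i=2$. A wrong estimate then gives $\dot V\ge0$ at $\xi_{ij}$ under every feedback. As $\lambda V(\xi_{ij})>0$, decrease is violated at time zero.

In (i), cell $0$ always has an extreme label. Therefore

$$\mathbb E[\mathrm{err}\cdot\mathbf 1_{\rm valid}]\ge\eta\left(\tfrac14-\tfrac1{128}-\tfrac1{16}\right)\ge\eta/8,$$

and some valid plant has expected risk at least $\eta/8$.

In (ii), a fresh reset $\xi_{ij}$ occurs in the batch with probability at most $N/n_c\le1/64$. So with probability at least $1/8$, it is unseen and $\widehat\omega_{ij}\ne\omega_i$. Given $\omega$, the batch and the learner's randomness, an unseen label retains its prior law. It is extreme with probability $\mu_0\{0\}\,\epsilon\ge\epsilon/2$. The average risk is thus at least $\epsilon/16$. ∎

### C.4 Lower bounds

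**Parts (a) and (c).** Fix $\gamma>0$ and $\iota>0$. For all large $\ell$, Lemma 2 applies with $w'=w$ and $k=\lceil(1+\iota)\ell/\log\ell\rceil$. For (a), use Lemma 3(i) with $\gamma\in(a,b]$, and then let $\gamma\downarrow a$ and $\iota\downarrow0$. For each fixed $\gamma$, the factor $\psi_{\rm lo}(\gamma)$ is absorbed in the $o(1)$ term. For (c), use Lemma 3(ii) with $\gamma=\gamma_0$.

**Part (b).** Put $\gamma=b=2a$ and $r=\sigma\sqrt\ell$, and assume $\ell\ge1$. By Lemma 3(i), it suffices to find a hidden pair with $\epsilon\ge ce^{-C\beta\ell}$.

If $r\le a$, then $\beta\ge1/2$. Take $\mu_0=\delta_0$ and $\mu_1=(1-\epsilon)\delta_0+\epsilon\delta_\gamma$, with $\epsilon=e^{-\ell}/16$. This pair is hidden because $\mathsf h^2\le2\epsilon$.

If $r>a$, put $w'=\min\{w,r\}\ge a$ and $u=r/w'\ge1$. Then $\Gamma\le81\ell/u^2$. Choose $k=\lceil1200\,\ell/\log(eu)\rceil$. Since $\log(eu)\le u$, we have $k/(5\Gamma)\ge eu$, and Lemma 2 applies.

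Moreover, $G_{w'}(r)=2\operatorname{arsinh}\sqrt u\le2\log(eu)$. Together with (3), this gives

$$kG_{w'}(2a)\le\sqrt2\,G_{w'}(a)\left(1+\frac{2400\,\ell}{G_{w'}(r)}\right)\le C+C\ell\,\frac{G_{w'}(a)}{G_{w'}(r)} .$$

When $w'=w$, the last ratio equals $2\beta$. When $w'=r$, it is at most $\sqrt{a/r}/\operatorname{arsinh}1$, and (3) gives $\sqrt{a/r}\le G(a)/G(r)=2\beta$. In both cases $\epsilon\ge ce^{-C\beta\ell}$.

Finally, $\log(1/\epsilon)=O(\log N)$ in all these constructions, so the dimension $d(n_0+1)$ is $O(d\log N)$. ∎

## D PROOF OF PROPOSITION 2

Let $\tilde y$ be the observed derivative minus $g(x)u$, and put $N_0=2(\sigma_0/\kappa)^2\log(2|\mathcal H|/\delta)$. Two predictors *disagree* at a record if $\|F-F'\|>4\kappa\|x\|$ there. Say that $F$ *beats* $F'$ if they disagree at $N_0$ or more records and

$$\sum_{\text{disagreements}}\frac{(\tilde y-(F+F')/2)^\top(F-F')}{\|x\|\,\|F-F'\|}>0 .$$

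This relation is antisymmetric.

Condition on the clean episodes and take $F=F_\circ$. The terms are independent Gaussians with mean greater than $2\kappa-\kappa=\kappa$ and variance at most $\sigma_0^2$. By the Gaussian tail bound and a union bound, with probability at least $1-\delta/2$, $F_\circ$ beats every predictor with which it has at least $N_0$ disagreements.

On that event $F_\circ$ is unbeaten. Choose any unbeaten $\widehat F$. It disagrees with $F_\circ$ at fewer than $N_0$ records, and $\|\widehat F-f_\star\|\le5\kappa\|x\|$ at all the others.

Recompute the warnings with $\widehat F(x)+g(x)u$ as the derivative. Outside the exceptional records, every recomputed warning is within $10\kappa L_V=a/2$ of the true one. Select the pair $\widehat h$ with the fewest recomputed warnings above $a/2$. The witness has fewer than $N_0$ of these, so $\widehat h$ has fewer than $2N_0$ true warnings above $a$.

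Let $\widehat P_h$ be the empirical frequency of true warnings above $a$. By the multiplicative Chernoff bound, with probability at least $1-\delta/2$, every pair satisfies

$$P_h\le2\widehat P_h+8\log(2|\mathcal H|/\delta)/N .$$

Substituting $\widehat P_{\widehat h}\le2N_0/N$ and applying (2) completes the proof. ∎
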